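# Sharp Dimension Dependence of the Bootstrap in the Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Gregory and Lahiri [*Ann. Statist.* **47** (2019)] proved that a modified perturbation bootstrap is second-order correct for a fixed number $q$ of studentized contrasts of the adaptive Lasso. They left open how the error depends on $q$. We determine this dependence for the bias-corrected estimator, under their moment and Cramér conditions and throughout their sparsity range $q\le p_0=o(n^{1/2}(\log n)^{-3/2})$. Apart from the probability of selecting a wrong model, the perturbation bootstrap has error $O_p(q^{3/2}/n)$ over convex sets, and this order is attained. Its threshold for second-order correctness is therefore $q=o(n^{1/3})$. The bound holds in total variation when the errors and the weights have absolutely continuous components. The residual bootstrap has the smaller error $O_p(q/n)$, so it is second-order correct for all active coefficients jointly. No estimator of the sampling distribution improves on the rate $q/n$ in the minimax sense.

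## 1 Introduction

Suppose that
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with non-random $x_i\in\mathbb R^p$ and iid errors. The dimension $p$ may exceed $n$, but the active set $\mathcal A=\{j:\beta_j\ne0\}$ has only $p_0$ elements. The adaptive Lasso (Alasso) of Zou (2006) is
$$\hat\beta=\arg\min_t\Big[\sum_{i=1}^n(y_i-x_i't)^2+\lambda_n\sum_{j=1}^p|\tilde\beta_j|^{-\gamma}|t_j|\Big], \tag{1.2}$$
where $\tilde\beta$ is an initial estimator and $\lambda_n,\gamma>0$.

Minnier, Tian and Cai (2011) proposed a perturbation bootstrap for $\hat\beta$. Das, Gregory and Lahiri (2019), hereafter DGL, showed that it is not second-order correct, that is, its error is not $o_p(n^{-1/2})$. They then repaired it. Their strongest result, Theorem 5.2, concerns a bias-corrected pivot for $D\beta$, where $D$ has a fixed number $q$ of rows. It gives error $O_p(n^{-1})$ over convex sets when $p\le n$. For $p>n$ they obtain $o_p(n^{-1/2})$.

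Joint inference on a growing set of coefficients requires $q\to\infty$. DGL point out that the dependence of the error on $q$ is unknown, and they resort to a Bonferroni correction. This paper finds that dependence. Up to the probability of a wrong selection, the results are as follows.

1. The perturbation bootstrap has error $O_p(q^{3/2}/n)$, whether $p\le n$ or $p>n$. Under a mild continuity condition the bound holds over all Borel sets (Theorem 5.1).
2. This order is attained with normal errors and bounded covariates. Hence $q=o(n^{1/3})$ is the exact condition that guarantees second-order correctness (Theorem 4.1).
3. The residual bootstrap has error $O_p(q/n)$. It is second-order correct even for $q=p_0$, in the whole sparsity range of DGL (Theorem 5.2).
4. The rate $q/n$ is minimax optimal (Theorem 4.2).

Thus the two bootstraps, which have the same rate for fixed $q$, differ by the factor $\sqrt q$. Our pivots differ from those of DGL in two details of studentization, described in Section 2.

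The main obstacle is that Cramér's condition supplies no density, and the usual smoothing inequalities lose powers of the dimension. We show that, after a negligible perturbation, the joint law of the least squares coordinates and the sum of squares is essentially a bounded signed mixture of normal laws whose variance is of order one. This gives derivative bounds free of the dimension.

The closest earlier work is of three kinds.

- For fixed $q$, Chatterjee and Lahiri (2013) proved second-order correctness of the residual bootstrap for the Alasso. Das, Chatterjee and Lahiri (2019) treated both bootstraps for general penalties. They and Horowitz and Rafi (2023) also study the coverage of a single symmetric interval, which is a different criterion from ours.
- Over convex sets in growing dimension, the results known to us are of first order. For sums, Fang and Koike (2024) reach $q=o(n^{2/5})$. Ling (2026) and Zhilova (2026) remove the dimensional factor from the Berry–Esseen bound, and the latter identifies the sharp normal approximation error $q/\sqrt n$. Choudhury and Das (2026) prove bootstrap consistency in generalized linear models, including for the Lasso.
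- Koike (2024) and Das (2026) obtain second-order results for sums and self-normalized sums in much higher dimension, over hyperrectangles.

Several devices in the proofs are borrowed. Lemma 1 uses a localized form of the isometry of Bargmann (1961); see Bobkov, Chistyakov and Götze (2019) for related $\chi^2$ calculations. Bounding products of characteristic functions by Brascamp–Lieb inequalities goes back to Ball (1989) and appears in Klartag and Sodin (2012). Lemma 2 combines the expansion of Bergström (1951) with the splitting method used by Bally and Caramellino (2016). Zhilova (2020) exploits normal components for smoothing in high dimension. The interpolation in Lemma 4 is a form of the randomized Lindeberg method (Deng and Zhang, 2020; Aronow and Lopatto, 2026).

Section 2 defines the procedures and Section 3 lists the assumptions. The negative results are in Section 4 and the positive results in Section 5. Section 6 contains the proofs, and Section 7 concludes.

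## 2 The perturbation and residual bootstraps for the Alasso

Let $X$ be the design matrix and $\hat{\mathcal A}$ the support of $\hat\beta$. The bias-corrected Alasso $\bar\beta$ vanishes off $\hat{\mathcal A}$, and
$$\bar\beta_{\hat{\mathcal A}}=\hat\beta_{\hat{\mathcal A}}+\frac{\lambda_n}{2}(X_{\hat{\mathcal A}}'X_{\hat{\mathcal A}})^{-1}\big(\operatorname{sgn}(\hat\beta_j)|\tilde\beta_j|^{-\gamma}\big)_{j\in\hat{\mathcal A}}.$$
This is the correction of DGL. By the Karush–Kuhn–Tucker (KKT) conditions, $\bar\beta$ is the least squares fit on $\hat{\mathcal A}$. Put
$$\bar\sigma^2=n^{-1}|y-X\bar\beta|^2,\qquad \hat g_i=D_{\hat{\mathcal A}}(n^{-1}X_{\hat{\mathcal A}}'X_{\hat{\mathcal A}})^{-1}x_{i,\hat{\mathcal A}},\qquad \check\Sigma=n^{-1}\sum_i\hat g_i\hat g_i'.$$
The pivot is
$$R_n=\bar\sigma^{-1}\check\Sigma^{-1/2}\sqrt n\,D(\bar\beta-\beta).$$

Let $\hat\epsilon_i=y_i-x_i'\hat\beta$ and $\hat\sigma^2=n^{-1}\sum\hat\epsilon_i^2$. Both bootstraps recompute all estimators, including the initial one, from the responses $x_i'\hat\beta+\epsilon_i^*$. Stars denote the recomputed quantities.

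**Perturbation bootstrap.** Take $\epsilon_i^*=\hat\epsilon_i\omega_i$, where $\omega_i=(G_i^*-\mu_{G^*})/\mu_{G^*}$ and the $G_i^*$ are iid weights with mean $\mu_{G^*}$. By Proposition 2.1 of DGL, this yields exactly their modified bootstrap estimator. With $\hat a_i=(n\check\Sigma)^{-1/2}\hat g_i$, set
$$M=\hat\sigma^{-2}\sum_i\hat a_i\hat a_i'\hat\epsilon_i^2,\qquad R_n^{P}=\bar\sigma^{*-1}M^{-1/2}\check\Sigma^{-1/2}\sqrt n\,D(\bar\beta^*-\hat\beta).$$

**Residual bootstrap.** Draw the $\epsilon_i^*$ with replacement from the centered residuals, and set
$$R_n^{R}=\bar\sigma^{*-1}\check\Sigma^{-1/2}\sqrt n\,D(\bar\beta^*-\hat\beta).$$

An undefined pivot is set to zero.

There are two departures from DGL. First, we estimate the error variance by the residual mean square of the bias-corrected fit, in the sample and in the bootstrap alike. DGL use residuals of the initial estimator, weighted by the multipliers in the bootstrap. Second, we orthonormalize the contrasts before taking the square root of the bootstrap covariance matrix.

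## 3 Assumptions

Let $X_1$ contain the active columns of $X$, with rows $x_i^{(1)\prime}$, and let $C_{11}=X_1'X_1/n$. Let $\Pi$ be the projection onto the column space of $X_1$, with leverages $\ell_i=\Pi_{ii}$. If $D^{(1)}$ contains the active columns of $D$, put
$$a_i=n^{-1/2}\big(D^{(1)}C_{11}^{-1}D^{(1)\prime}\big)^{-1/2}D^{(1)}C_{11}^{-1}x_i^{(1)},\qquad\text{so that }\sum_ia_ia_i'=I_q .$$
Write $\mathbf P_*$ for bootstrap probability, $\pi_n=\mathbf P(\hat{\mathcal A}\ne\mathcal A)$ and $\pi_n^*=\mathbf P_*(\hat{\mathcal A}^*\ne\hat{\mathcal A})$.

**(B.1)** $X_1$ has rank $p_0$, and $(\log n)^3\sum_i\ell_i^2\to0$.

**(B.2)** $D^{(1)}$ has rank $q$, and $n^{-1}\sum_i(n|a_i|^2/q)^4=O(1)$.

**(B.3)** The errors have mean zero and a fixed variance $\sigma^2>0$. Their law may depend on $n$, but for a fixed $K$,
$$\mathbf E\epsilon_1^8\le K,\qquad \sup_{|v|\ge1}\big|\mathbf Ee^{\mathrm i(v_1\epsilon_1+v_2\epsilon_1^2)}\big|\le1-1/K .$$

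**(B.4)** The $\omega_i$ are independent of the data and have a fixed law with $\mathbf E\omega_1=0$ and $\mathbf E\omega_1^2=\mathbf E\omega_1^3=1$. This law satisfies the two bounds in (B.3).

**(B.5)** $\pi_n\to0$ and $|X(\hat\beta-\bar\beta)|=o_p(1)$.

The next condition is used only to verify (B.5) and to bound $\pi_n$ and $\pi_n^*$. Let $\beta_{\min}=\min_{j\in\mathcal A}|\beta_j|$.

**(B.6)** For some $r\ge8$ and some sequence $\rho_n>0$:

- (i) $\mathbf E|\epsilon_1|^r$, $\mathbf E|\omega_1|^r$, $\max_jn^{-1}\sum_i|x_{ij}|^r$ and $\max_jn^{-1}\sum_i|(C_{11}^{-1}x_i^{(1)})_j|^r$ are bounded;
- (ii) $\lambda_n^2p_0=o\big(n\lambda_{\min}(C_{11})\beta_{\min}^{2\gamma}\big)$;
- (iii) $\rho_n+\sqrt{\log n/n}=o(\beta_{\min})$ and $\sqrt{np_0\log n}=o(\lambda_n\rho_n^{-\gamma})$.

These assumptions follow from those under which DGL treat their bias-corrected pivot. Since $n\ell_i=\sum_jx^{(1)}_{ij}(C_{11}^{-1}x_i^{(1)})_j$, their (A.1)(ii) gives $n^{-1}\sum_i(n\ell_i/p_0)^4=O(1)$. Then (B.1) is equivalent to their condition $p_0=o(n^{1/2}(\log n)^{-3/2})$. The same bound gives (B.2) when $q=p_0$, because then $|a_i|^2=\ell_i$. For fixed $q$, (B.2) follows from their (A.2).

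For fixed laws, (B.3) and (B.4) are their moment and Cramér conditions. Condition (B.6) follows from their (A.1) and (A.3)–(A.6). Here $\rho_n$ is a multiple of $\sqrt{\log n/n}$ when $p\le n$, and is the radius $Cn^{\delta_2-1/2}$ of their (A.7) when $p>n$.

## 4 Impossibility results in growing dimension

Let $\mathcal C_q$ be the class of convex Borel subsets of $\mathbb R^q$, and define
$$\mathcal E_n^{P}=\sup_{B\in\mathcal C_q}\big|\mathbf P_*(R_n^{P}\in B)-\mathbf P(R_n\in B)\big| .$$
Define $\mathcal E_n^R$ in the same way from $R_n^R$.

Both lower bounds use one design. Let $p=p_0=q=o(n^{1/2}(\log n)^{-3/2})$ and $m=\lfloor n/(3q)\rfloor$. For each coordinate vector $\mathbf e_j$, let $m$ of the $a_i$ equal $2(6m)^{-1/2}\mathbf e_j$, and let $2m$ of them equal $-(6m)^{-1/2}\mathbf e_j$. The remaining $a_i$ are zero.

Let $D$ be an orthogonal matrix with entries $O(q^{-1/2})$, such as the discrete cosine matrix, and put $x_i=\sqrt nD'a_i$. The covariates are then bounded and $C_{11}=I$. Take $\beta_j=1$, $\gamma=2$, $\lambda_n=1$ and the least squares initial estimator. Conditions (B.1) and (B.2) hold, and Corollary 5.1 below applies.

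**Theorem 4.1.** *In this design, let the errors be standard normal, let (B.4) hold and let $q\to\infty$. Then for some $c>0$,*
$$\mathbf P\big(\mathcal E_n^P\ge c\,q^{3/2}/n\big)\to1 .$$

**Theorem 4.2.** *In this design, with $q$ bounded or not, there are $c>0$, convex sets $B_n$ and two sequences of error laws satisfying (B.3) with the following property. For large $n$, every statistic $\hat H$ satisfies*
$$\max_{k=0,1}\mathbf P_k\Big(\big|\hat H-\mathbf P_k(R_n\in B_n)\big|\ge c\,q/n\Big)\ge\frac25 ,$$
*where $\mathbf P_0$ and $\mathbf P_1$ refer to the two error laws.*

**Remark 4.1.** Theorem 4.1 holds for every weight distribution allowed by (B.4), so matching further moments of the weights does not help. In Theorem 4.2 the statistic may use the true $\beta$ and $\sigma$.

## 5 Higher order properties of the two bootstraps

### 5.1 Motivation for the rates

The following heuristic explains the two rates. When the model is selected correctly, the numerator of $R_n$ is $\sum a_i\epsilon_i$. Its third cumulant is $\mathbf E\epsilon_1^3\sum a_i^{\otimes3}$, and the tensor $\sum a_i^{\otimes3}$ has Euclidean norm $O(q/\sqrt n)$.

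The residual bootstrap estimates only the scalar $\mathbf E\epsilon_1^3$, with error of order $n^{-1/2}$. This suggests the rate $q/n$. The perturbation bootstrap uses $\sum a_i^{\otimes3}\hat\epsilon_i^3$ instead. Its noise is spread over many directions and has norm of order $(\sum|a_i|^6)^{1/2}\asymp q^{3/2}/n$.

The proofs show that these norms control probabilities with no further loss in the dimension, and that studentization contributes nothing larger.

### 5.2 Higher order results

**Theorem 5.1.** *Let (B.1)–(B.5) hold.*

*(a) The perturbation bootstrap satisfies*
$$\mathcal E_n^P\le\pi_n+\pi_n^*+O_p(q^{3/2}/n).$$

*(b) Suppose also that the error law is fixed, and that it and the law of $\omega_1$ have nonzero absolutely continuous components. Then the same bound holds with the supremum taken over all Borel sets.*

**Theorem 5.2.** *Let (B.1)–(B.3) and (B.5) hold. The residual bootstrap satisfies*
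$$\mathcal E_n^R\le\pi_n+\pi_n^*+O_p(q/n).$$

The dimension $p$ enters these bounds only through the selection probabilities. To bound those, put
$$\tilde\pi_n=\mathbf P(\|\tilde\beta-\beta\|_\infty>\rho_n),\qquad \tilde\pi_n^*=\mathbf P_*(\|\tilde\beta^*-\hat\beta\|_\infty>\rho_n).$$
The next result is a routine variant of the KKT arguments of Chatterjee and Lahiri (2013) and DGL.

**Proposition 5.1.** *Assume (B.1), (B.3), (B.4) and (B.6), with $p=O(n^{r/2-1})$ and $\tilde\pi_n\to0$. Then (B.5) holds and, for either bootstrap,*
$$\pi_n\le\tilde\pi_n+o(pn^{1-r/2}),\qquad \pi_n^*\le\tilde\pi_n^*+o_p(pn^{1-r/2}).$$

#### Results for $p\le n$

**Corollary 5.1.** *Let $\tilde\beta$ be the least squares estimator, and let $\max_jn^{-1}\sum_i|((X'X/n)^{-1}x_i)_j|^8=O(1)$. Assume (B.1)–(B.4), and (B.6) with $r=8$ and $\rho_n\asymp\sqrt{\log n/n}$. Then $\pi_n=o(n^{-2})$, $\pi_n^*=o_p(n^{-2})$ and*
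$$\mathcal E_n^P=O_p(q^{3/2}/n),\qquad \mathcal E_n^R=O_p(q/n). \tag{5.1}$$

#### Results for $p>n$

**Corollary 5.2.** *Assume (B.1)–(B.4) and (B.6).*

*(a) Let $p=O(n^{(r-3)/2})$ and $\tilde\pi_n+\tilde\pi_n^*=o_p(n^{-1/2})$, as in Theorem 5.3 of DGL. Then $\mathcal E_n^R=o_p(n^{-1/2})$ for every $q\le p_0$, and $\mathcal E_n^P=o_p(n^{-1/2})$ whenever $q=o(n^{1/3})$.*

*(b) If $p=O(n^{(r-4)/2})$ and $\tilde\pi_n+\tilde\pi_n^*=O_p(n^{-1})$, then (5.1) holds.*

**Remark 5.1.** The bounds apply to the distribution function of every convex function of the pivot. They cover, for example, the Wald statistic and the largest absolute $t$-statistic over all active coefficients.

## 6 Proofs

### 6.1 Notations

We take $\sigma=1$ and write $\mu_k=\mathbf E\epsilon_1^k$. The symbol $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. The symbol $\|\cdot\|$ is the operator norm of a matrix or the total variation norm of a measure. Constants $c,C$ do not depend on $n,p,p_0,q$, and $n$ is large. The letter $Z$ denotes a standard normal vector, $\varphi$ its density, and $N_\tau$ the law of $\tau Z$. Put
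$$\alpha=(q/n)^{1/2},\qquad\eta=n^{-3},\qquad d=p_0+1 .$$
Since $p_0^2\le n\sum\ell_i^2$, we have $q\le p_0=o(\sqrt n)$. Thus $\alpha\le n^{-1/4}$ and $\alpha\sqrt{p_0}\le1$. Note that $\sqrt n\alpha^3=q^{3/2}/n$.

We use four published inequalities.

- *Rosenthal* (see Pinelis, 1994). For independent centered Euclidean vectors $U_i$ and $k\ge2$, $\mathbf E|\sum U_i|^k$ is comparable to $\sum\mathbf E|U_i|^k+(\sum\mathbf E|U_i|^2)^{k/2}$, with constants depending only on $k$.
- *Fuk–Nagaev* (1971). For independent centered real $U_i$ and $r\ge 2$,
$$\mathbf P\Big(\Big|\sum U_i\Big|>x\Big)\le C_rx^{-r}\sum\mathbf E|U_i|^r+2\exp\Big(-c_rx^2\Big/\sum\mathbf EU_i^2\Big).$$
- *Geometric Brascamp–Lieb* (Ball, 1989; Barthe, 1998), in Gaussian form. If orthogonal projections $P_i$ and numbers $h_i>0$ satisfy $\sum h_iP_i=I$, then for all $g_i\ge0$,
$$\mathbf E\prod g_i(P_iZ)\le\prod\big(\mathbf Eg_i(P_iZ)^{1/h_i}\big)^{h_i}.$$
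- *Gaussian polynomials* (Janson, 1997). A scalar or vector polynomial $P(Z)$ of degree at most $k$ satisfies $\|P\|_{L^4}\le C_k\|P\|_{L^2}$ and $\|\nabla P\|_{L^2}\le\sqrt k\|P\|_{L^2}$.

We also use two elementary facts. For vectors $u_i$ and tensors $z_i$,
$$\Big|\sum u_i\otimes z_i\Big|^2\le\Big\|\sum u_iu_i'\Big\|\sum|z_i|^2 . \tag{6.1}$$
If $\hat\nu$ is the characteristic function of a law with covariance matrix $\Omega$, then
$$1-|\hat\nu(2v)|^2\le4(1-|\hat\nu(v)|^2),\qquad 1-|\hat\nu(v)|^2\le v'\Omega v . \tag{6.2}$$
So a Cramér bound for $|v|\ge1$ extends to $|v|\ge c$, and it forces $\Omega\succeq cI$.

**Arrays.** Write a point of $\mathbb R^d$ as $x=(t,b,w)\in\mathbb R^q\times\mathbb R^{p_0-q}\times\mathbb R$. Put $\bar x=(b,w)$ and $|x|_*=|t|+\alpha|\bar x|$.

Fix $K$ and a sequence $\delta_n\to0$. An *admissible array* consists of vectors
$$V_i=\big(\mathsf a_i\xi_i,\ \mathsf b_i\xi_i,\ c_i(\xi_i^2-1)\big),\qquad i\le n,$$
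with iid $\xi_i$ and non-random $u_i=(\mathsf a_i,\mathsf b_i)$ and $c_i\ge0$, such that:

- $\sum\mathsf a_i\mathsf a_i'=I$, $\ \frac12I\preceq\sum u_iu_i'\preceq2I$ and $\sum c_i^2\ge1$;
- $\sum|\mathsf a_i|^8\le Kn\alpha^8$, $\ \sum c_i^4\le K/n$ and $\sum|u_i|^4\le\delta_n(\log n)^{-3}$;
- $\mathbf E\xi=0$, $\mathbf E\xi^2=1$, $\mathbf E\xi^8\le K$ and $|\xi|\le Kn^{1/4}$;
- $|\mathbf Ee^{\mathrm i(v_1\xi+v_2\xi^2)}|\le1-1/K$ for $1\le|v|\le n^4$.

Given two admissible arrays $V^0,V^1$ and $\theta\in[0,1]$, let $V_i^\theta$ be independent with laws $(1-\theta)\mathcal L(V_i^0)+\theta\mathcal L(V_i^1)$. Put $S^\theta=\sum V_i^\theta+\eta Z$, with $Z$ independent. A *mixed sum* is such an $S^\theta$, possibly with one summand deleted.

Every summand has $|t|\le C\sqrt q$ and $|b|\le Cn^{1/4}$. By Rosenthal's inequality, the coordinates of a mixed sum, with or without $\eta Z$, satisfy
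$$\mathbf E|t|^k\le C_kq^{k/2},\qquad\mathbf E|b|^k\le C_kn^{k/4}\quad(k\ge2),\qquad\mathbf Ew^4\le C . \tag{6.3}$$
Let $\alpha_i=|\mathsf a_i|+\alpha$. Since $c_i\le Cn^{-1/4}$, we have $|V_i|_*\le C\alpha_i(1+|\xi_i|)$. Hence, for $k\le8$,
$$\sum\alpha_i^k+\sum\mathbf E|V_i|_*^k\le Cn\alpha^k,\qquad\sum\mathbf E|\bar V_i|^4\le C . \tag{6.4}$$

**Test functions.** Put $s(\bar x)=1+w/\sqrt n-|b|^2/n$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $[\frac12,2]$ and equal to one on $[\frac34,\frac54]$. For $f:\mathbb R^q\to[-1,1]$ define
$$G(t,s)=\chi(s)f(t/\sqrt s),\qquad F(x)=G(t,s(\bar x)).$$
When derivatives occur, $f$ is smooth with compact support. All resulting estimates of $\mathbf EF(S^1)-\mathbf EF(S^0)$ are uniform in $f$, so they extend to Borel $f$ by approximation.

### 6.2 Preliminary lemmas

Call a random vector $Y\in\mathbb R^2$ *$K$-regular* if it is centered, has covariance $I_2$, and $\phi(z)=\mathbf Ee^{z'Y}$ satisfies, for real $u,v$,
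$$\phi(u)\le e^{K|u|^2},\qquad\sup_{|v|\ge1}|\phi(\mathrm iv)|\le1-1/K,\qquad\sup_{|u|\le1}\int|\phi(u+\mathrm iv)|^6dv\le n^K .$$

**Lemma 1.** *Let $Y_i$ be at most $n$ independent $K$-regular vectors. Let $L_i$ be $d\times2$ matrices with $\sum L_iL_i'=I$, and put $\Lambda=\sum|L_i|^4$. There are $c_0,C$, depending only on $K$, such that $\Lambda\le c_0(\log n)^{-2}$ implies*
$$\Big\|\mathcal L\Big(\sum L_iY_i\Big)-N_1\Big\|\le C(\sqrt\Lambda+n^{-1}).$$

**Proof.** *Step 1: reduction to $L_i'L_i=h_iI_2$.* Identify $Y_i$ with a complex number and write $L_iY_i=\operatorname{Re}(l_iY_i)$ with $l_i\in\mathbb C^d$. Then $\operatorname{Re}(l_il_i^*)=L_iL_i'$.

Conjugating both $l_i$ and $Y_i$ preserves $L_iY_i$ and regularity, and it changes the sign of $\operatorname{Im}(l_il_i^*)$. By averaging over signs, we can choose the conjugations so that $\Gamma=\sum l_il_i^*$ satisfies $|\Gamma-I|^2\le\Lambda$.

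Let $\tilde L_i$ be the real $2d\times2$ matrix of the map $y\mapsto\Gamma^{-1/2}l_iy$. Then $\sum\tilde L_i\tilde L_i'=I$ and $\tilde L_i'\tilde L_i=h_iI_2$, with $h_i\le2|L_i|^2$. The original sum is a linear image of $\sum\tilde L_iY_i$. Both sums have identity covariance, so the same linear map sends one standard normal law to the other. It therefore suffices to treat the $\tilde L_i$. We drop the tildes and discard terms with $h_i=0$. Note that $h_i\le2\sqrt{c_0}/\log n$.

*Step 2: a bound for each factor.* Let $\psi_i(\zeta)=e^{-\zeta'\zeta/2}\phi_i(\zeta)$ for $\zeta\in\mathbb C^2$. For a small constant $\delta$, the function $\kappa=\log\psi_i$ is holomorphic on $|\zeta|\le\delta$, and there
$$|\kappa(\zeta)|\le C|\zeta|^3\le|\zeta|^2/4 .$$
For $|u|\le1$ we have $|\phi_i(u+\mathrm iv)-\phi_i(\mathrm iv)|\le C|u|$. By (6.2) there is thus a constant $\delta'\le\delta/2$ such that $|\phi_i(u+\mathrm iv)|\le1-c$ when $|u|\le\delta'$ and $|v|\ge\delta/2$.

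Put $h=h_i$, and let $\zeta=u+\mathrm iv$ with $u,v$ independent $N(0,hI_2/2)$. We claim that
$$\mathbf E\big[1\{|u|\le\delta'\}|\psi_i(\zeta)|^{2/h}\big]\le1+Ch . \tag{6.5}$$
On $|\zeta|\le\delta$, drop the indicator and use
$$|\psi_i|^{2/h}\le1+2h^{-1}\operatorname{Re}\kappa+Ch^{-2}|\zeta|^6e^{|\zeta|^2/(2h)} .$$
The middle term integrates to zero over the ball, by invariance under $\zeta\mapsto e^{\mathrm i\vartheta}\zeta$. The last term has expectation at most $Ch$. The region $|\zeta|>\delta$, $|u|\le\delta'$ contributes
$$(\pi h)^{-2}\iint|\phi_i(u+\mathrm iv)|^{2/h}e^{-2|u|^2/h}\,dv\,du\le Ch^{-1}(1-c)^{2/h-6}n^K\le Ch$$
if $c_0$ is small. This proves (6.5).

*Step 3: combining the factors.* Let $W=\sum L_iY_i$, $\mathcal U=\{u:\max_i|L_i'u|\le\delta'\}$ and
$$\psi(z)=e^{-z'z/2}\mathbf Ee^{z'W}=\prod_i\psi_i(L_i'z).$$
Now let $u,v$ be independent $N(0,I/2)$ vectors in the space of $W$. Apply the Brascamp–Lieb inequality with the projections $L_iL_i'/h_i$, acting on both $u$ and $v$. By (6.5),
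$$\mathbf E\big[1_{\mathcal U}(u)|\psi(u+\mathrm iv)|^2\big]\le\prod_i(1+Ch_i)^{h_i}\le1+C\Lambda .$$

In particular, $\mathbf Ee^{(u+\mathrm iv)'W}$ is square integrable in $v$ for almost every $u\in\mathcal U$. So $W$ has a density $\mathsf p$. Apply Plancherel's identity to $e^{u'x}\mathsf p(x)$, multiply by $e^{-2|u|^2}$ and integrate over $\mathcal U$. This gives
$$\int\frac{\mathsf p^2}{\varphi}\,g=\mathbf E\big[1_{\mathcal U}(u)|\psi(u+\mathrm iv)|^2\big],\qquad g(x)=\mathbf P\big((x+Z)/2\in\mathcal U\big).$$
Since $\mathbf Ee^{u'W}\le e^{K|u|^2}$, a union bound gives, for small $c_0$,
$$\int(\mathsf p+\varphi)(1-g)\le Cne^{-c/\max h_i}\le Cn^{-2}.$$
Expanding the square, we obtain $\int(\mathsf p-\varphi)^2g/\varphi\le C(\Lambda+n^{-2})$. The Cauchy–Schwarz inequality now bounds $\int|\mathsf p-\varphi|g$, and the lemma follows. ∎

**Lemma 2.** *There is a constant $\tau\in(0,1]$ such that every mixed sum $S$ has a representation*
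$$\mathcal L(S)=Q_0*N_\tau+Q_1*N_{\eta/2}$$
*with signed measures $Q_0,Q_1$. The measure $\bar Q=|Q_0|*N_\tau+n^{30}|Q_1|*N_{\eta/2}$ satisfies*
$$\bar Q(\mathbb R^d)\le C,\qquad\int|Hx|^kd\bar Q\le C_k\mathbf E|HS|^k \tag{6.6}$$
*for every matrix $H$ and every $k\ge2$. The condition $|\xi|\le Kn^{1/4}$ is not needed.*

**Proof.** *Step 1: a regular component.* By symmetry assume $\theta\le\frac12$. Let $L_i^0=\operatorname{diag}(u_i,c_i)$ be the $d\times2$ coefficient matrix of $V_i^0$. For a small constant $c$, write $\eta Z$ as $c\eta\sum L_i^0Z_i+Z''$, with independent normal terms and $\operatorname{Cov}Z''\succeq\eta^2I/4$. Put $U_i=V_i^\theta+c\eta L_i^0Z_i$.

Condition $(\xi,\xi^2-1)$ on $|\xi|\le K'$, for a large constant $K'$. This preserves the Cramér bound, with $2K$ in place of $K$. Add $c\eta Z_1$ and standardize to obtain $Y$. By (6.2), the covariance matrix $\Omega$ before standardization is comparable to $I_2$. The normal term controls the frequencies above $n^4$ and bounds the sixth-power integral by $C\eta^{-2}$. So $Y$ is regular with a fixed constant.

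Thus we may generate the $U_i$ as follows. Each index is independently *marked* with a fixed probability $c_1>0$. For a marked index, $U_i=v_i+L_iY_i$, where $v_i$ is non-random and $L_i=L_i^0\Omega^{1/2}$. Here
$$\Gamma=\sum L_iL_i'\succeq cI,\qquad\Lambda=\sum|L_i|^4=o((\log n)^{-3}).$$
Define $\tilde U_i$ by replacing $Y_i$ with a standard normal vector when $i$ is marked. Then $\tilde U_i$ is centered. Since $c_1|HL_i|^2\le\mathbf E|HU_i|^2$, we also have $\mathbf E|H\tilde U_i|^k\le C_k\mathbf E|HU_i|^k$.

*Step 2: blocks.* Assign the indices independently and uniformly to $J=\lceil\log n\rceil$ blocks. Let $\Gamma_j,\Lambda_j$ be the parts of $\Gamma,\Lambda$ belonging to block $j$. The sum over $j$ of $|J\Gamma_j-\Gamma|^2+J^2\Lambda_j$ has mean at most $2J^2\Lambda$. So we can fix an assignment for which at least $J/2$ blocks, called *good*, satisfy
$$|J\Gamma_j-\Gamma|^2+J^2\Lambda_j\le4J\Lambda .$$

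In a good block, the sum of $L_iL_i'$ over marked indices is at least $(c/J)I$, except with probability $CJ\Lambda$. This follows from Chebyshev's inequality in the Euclidean matrix norm.

Let $S_j$ be the block sum of the $U_i$. Let $\tilde S_j$ be the block sum of the $\tilde U_i$, plus an independent $N(0,cI/J)$ vector on the exceptional event. Then $\mathcal L(\tilde S_j)$ has $N(0,cI/J)$ as a convolution factor.

Put $\nu_j=\mathcal L(S_j)-\mathcal L(\tilde S_j)$. Condition on the marks and the unmarked summands, and standardize the marked sum. Its fourth-power sum is at most $CJ\Lambda=o((\log n)^{-2})$, so Lemma 1 applies. Therefore
$$\sum_{j\text{ good}}\|\nu_j\|\le CJ\big(\sqrt{J\Lambda}+n^{-1}\big)\le C .$$

*Step 3: expansion.* Write $\nu_I$ for the convolution of the $\nu_j$, $j\in I$. Expanding the convolution of the block laws gives
$$\mathcal L(S)=\sum_I\nu_I*\mathcal P_I ,$$
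where $I$ runs over sets of good blocks. Here $\mathcal P_I$ is the law of the sum of $Z''$, the $\tilde S_j$ for good $j\notin I$, and the $S_j$ for blocks that are not good.

Suppose $\mathbf E|HS|^k\le1$. Then $|H|\le C$, because $\operatorname{Cov}S\succeq cI$. The norm $\|\nu\|_H=\int(1+|Hx|)^kd|\nu|$ is submultiplicative under convolution. Rosenthal's inequality gives $\|\mathcal P_I\|_H\le C_k$ and
$$\sum_j\|\nu_j\|_H\le2^k\sum_j\big(\|\nu_j\|+\mathbf E|HS_j|^k+\mathbf E|H\tilde S_j|^k\big)\le C_k .$$
Hence $\sum_{|I|=l}\big\||\nu_I|*\mathcal P_I\big\|_H\le C_k^{l+1}/l!$.

If $|I|\le J/4$, then $\mathcal P_I$ has the factor $N_\tau$ with $\tau^2=c/4$. These terms define $Q_0$. The other terms have the factor $N_{\eta/2}$ and define $Q_1$. Their total weighted norm is at most $\sum_{l>J/4}C_k^{l+1}/l!$, which decays faster than every power of $n$. This proves (6.6), by homogeneity in $H$. ∎

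**Lemma 3.** *Let $S$ be a mixed sum, and let $x_0=(t_0,b_0,w_0)$ with $|t_0|\le C\sqrt q$ and $|b_0|\le Cn^{1/4}$. For a tensor $T$ of order $k\le6$, put $\mathcal N(T)=|\mathbf E\langle T,\nabla^kF(S+x_0)\rangle|$. Then:*

*(a) $\mathcal N(T)\le C|T|$ if all indices of $T$ are $t$-indices;*

*(b) $\mathcal N(x_1\otimes\dots\otimes x_k)\le C\prod_j|x_j|_*$;*

*(c) $\mathcal N(T)\le C\alpha n^{-1/4}|T|$ if one index is a $b$-index and the others are $t$-indices;*

*(d) $\mathcal N(T)\le C\alpha^2(|\operatorname{tr}T|+|T|)$ if $k=2$ and both indices are $b$-indices.*

**Proof.** We first show that, for $k+l\le7$ and arbitrary functions $T(\bar x)$ and $s(\bar x)$,
$$\big|\mathbf E\langle T(\bar x),\nabla_t^k\partial_s^lG(t,s(\bar x))\rangle\big|\le C\int|T(\bar x)|(\sqrt q+|t|)^l\,d\bar Q , \tag{6.7}$$
where $(t,\bar x)=S$ on the left. The same bound holds for any translate of $S$, with $\bar Q$ translated.

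Let $\tau'\in\{\tau,\eta/2\}$ and $s\in[\frac12,2]$. Let $\mathsf p(x)$ be the density of $(\mu+\tau'Z)/\sqrt s$ in $\mathbb R^q$, and put $z=(\sqrt sx-\mu)/\tau'$. Then
$$\langle T,\nabla_\mu^k\mathsf p\rangle=\tau'^{-k}\langle T,\mathcal H_k(z)\rangle\mathsf p ,$$
where $\mathcal H_k=(-\nabla)^k\varphi/\varphi$ and $\|\langle T,\mathcal H_k(Z)\rangle\|_{L^2}\le\sqrt{k!}\,|T|$. For a polynomial $P$,
$$2s\,\partial_s\{P(z)\mathsf p\}=\big\{(z+\mu/\tau')'\nabla P+(q-|z|^2-z'\mu/\tau')P\big\}\mathsf p .$$
If $P$ has bounded degree, the polynomial in braces has $L^2$ norm at most $C(\sqrt q+|\mu|/\tau')\|P\|_{L^2}$. Iterating, and using Leibniz's rule for $\chi$, we get
$$\big|\mathbf E\langle T,\nabla_t^k\partial_s^lG(\mu+\tau'Z,s)\rangle\big|\le C\tau'^{-k-l}|T|(\sqrt q+|\mu|)^l .$$
Integrate this against the representation in Lemma 2, and use $|\mu|^l\le\mathbf E|\mu+\tau'Z|^l$. This gives (6.7).

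Part (a) is the case $l=0$. The only nonzero derivatives of $s(\bar x)$ are
$$\partial_ws=n^{-1/2},\qquad\nabla_bs=-2b/n,\qquad\nabla_b^2s=-2I/n .$$
Apply the chain rule and then (6.7). By (6.3), (6.6) and Hölder's inequality, each $\partial_s$ contributes a factor $C\sqrt q$, and each occurrence of $b$ contributes $Cn^{1/4}$. So the three derivatives above contribute $C\alpha$, $C\alpha n^{-1/4}$ and $C\sqrt q/n\le C\alpha^2$, respectively. Parts (b)–(d) follow. ∎

**Lemma 4.** *Let $\dot\kappa_k$ be the derivative in $\theta$ of the $k$th cumulant tensor of $S^\theta$. For $l\in\{4,5,6\}$,*
$$\frac d{d\theta}\mathbf EF(S^\theta)=\sum_{k=2}^{l-1}\frac1{k!}\mathbf E\langle\dot\kappa_k,\nabla^kF(S^\theta)\rangle+O(n\alpha^l).$$

**Proof.** Put $F_i(x)=\mathbf EF(S^\theta-V_i^\theta+x)$. The derivative equals $\sum_i\{\mathbf EF_i(V_i^1)-\mathbf EF_i(V_i^0)\}$. Let $\kappa_{i,k}$ be the cumulants of $V_i^\theta$. For a polynomial $P$ of degree less than $l$,
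$$\mathbf EP(V_i^1)-\mathbf EP(V_i^0)=\sum_{k=2}^{l-1}\frac1{k!}\langle\dot\kappa_{i,k},\mathbf E\nabla^kP(V_i^\theta)\rangle . \tag{6.8}$$
To see this, compare coefficients of $z$ in $\partial_\theta\phi=\phi\,\partial_\theta\log\phi$, where $\phi=\mathbf Ee^{z'V_i^\theta}$.

Take $P$ to be the Taylor polynomial of $F_i$ at zero. By Lemma 3(b), on the supports of $V_i^0$ and $V_i^1$,
$$|\langle x_1\otimes\dots\otimes x_k,\nabla^k(F_i-P)(x)\rangle|\le C|x|_*^{l-k}\prod_j|x_j|_*,\qquad0\le k<l .$$
Each $\dot\kappa_{i,k}$ is a bounded linear combination of tensor products of moments of $V_i^0$ and $V_i^1$, of total order $k$. By Hölder's inequality, replacing $P$ by $F_i$ in (6.8) causes an error of at most $C(\mathbf E|V_i^0|_*^l+\mathbf E|V_i^1|_*^l)$. Sum over $i$ and use (6.4). ∎

**Lemma 5.** *Let two admissible arrays have the same coefficients. Put $\Delta_k=\mathbf E(\xi^1)^k-\mathbf E(\xi^0)^k$ and $\varepsilon_n=|\Delta_4|q^{3/2}/n+q^2/n^{3/2}$.*

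*(a) $|\mathbf EF(S^1)-\mathbf EF(S^0)|\le C(|\Delta_3|q/\sqrt n+\varepsilon_n)$.*

*(b) If $p_0=q$ and $T=\sum\mathsf a_i^{\otimes3}$, then*
$$\mathbf EF(S^1)-\mathbf EF(S^0)=\frac{\Delta_3}6\mathbf E\big[f(Z)\langle T,\mathcal H_3(Z)\rangle\big]+O\Big(|\Delta_3|\Big\{\frac{q|T|}{\sqrt n}+\alpha\Big|\sum c_i\mathsf a_i\Big|\Big\}+\varepsilon_n\Big).$$

**Proof.** Use Lemma 4 with remainder $n\alpha^6\le q^2/n^{3/2}$. Let $\kappa_{j,l}$ be the joint cumulants of $(\xi^\theta,(\xi^\theta)^2)$, and let $\mathbf e$ be the unit vector in the $w$ direction. The terms of the expansion are multiples of $\dot\kappa_{j,l}T_{j,l}$, where
$$T_{j,l}=\sum_ic_i^l\,u_i^{\otimes j}\otimes\mathbf e^{\otimes l},\qquad2\le j+l\le5 .$$
Lemma 3(a),(b), together with (6.1), (6.4) and the Cauchy–Schwarz inequality, gives
$$\begin{aligned}
\mathcal N(T_{j,0})&\le C\Big(\sum\alpha_i^{2j-2}\Big)^{1/2}+C\alpha\sum\alpha_i^{j-1}|\mathsf b_i|\le C\sqrt n\,\alpha^{j-1},\\
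\mathcal N(T_{j,1})&\le C\alpha\sum\alpha_i^jc_i\le C\sqrt n\,\alpha^{j+1},\\
\mathcal N(T_{j,l})&\le C\alpha^l\sum\alpha_i^jc_i^l\le C\alpha^{j+l}n^{-(l-2)/4}\qquad(l\ge2).
\end{aligned}$$
The low-order coefficients are
$$\dot\kappa_{2,0}=0,\qquad\dot\kappa_{3,0}=\dot\kappa_{1,1}=\Delta_3,\qquad\dot\kappa_{4,0}=\dot\kappa_{2,1}=\dot\kappa_{0,2}=\Delta_4 .$$
The other coefficients are $O(1)$ if $l\le1$. They are $O(n^{(l-2)/4})$ if $l\ge2$, because $|\xi|\le Kn^{1/4}$. Their terms contribute $O(\sqrt n\alpha^4+\alpha^3)=O(q^2/n^{3/2})$. This proves (a).

For (b), note that $\mathcal N(T_{1,1})\le C\alpha|\sum c_i\mathsf a_i|$. It remains to evaluate $\mathbf E\langle T,\nabla_t^3G(t,s)\rangle$ at $S^\theta$, where now $s=1+w/\sqrt n$.

First replace $s$ by $1$. Integrating (6.7) along the segment from $1$ to $s$ shows that this costs $O(\alpha|T|)$. We are left with the expectation of $\tilde F(t)=\langle T,\nabla^3f(t)\rangle$.

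By (6.7) with $l=0$, the function $\tilde F$ satisfies the bound of Lemma 3(a) for $k\le4$, with an extra factor $|T|$. This holds for arbitrary translates and does not require bounded $\xi$. We may therefore repeat the proof of Lemma 4, with a fourth-order remainder, to replace $\xi^\theta$ by a standard normal variable. The cost is
$$C|T|\Big(|T|+\sum|\mathsf a_i|^4\Big)\le C|T|q/\sqrt n .$$
Removing $\eta Z$ costs $O(q\eta^2|T|)$, by the heat equation. Finally, $\mathbf E\tilde F(Z)=\mathbf E[f(Z)\langle T,\mathcal H_3(Z)\rangle]$. ∎

For a symmetric matrix $M$ with $0\preceq M\preceq2I$, define
$$\Psi_M(x)=\frac t{\sqrt{s(\bar x)-t'Mt/n}},\qquad\Theta_M(z)=\frac z{\sqrt{1-z'Mz/n}},$$
with value zero when the radicand is not positive. Then $\Psi_M(x)=\Theta_M(t/\sqrt s)$ when $s>0$. Let $F_{B,M}$ be the function $F$ built from $f=1_B\circ\Theta_M$.

**Lemma 6.** *For an admissible array, put $S^\circ=\sum V_i$ and $S=S^\circ+\eta Z$.*

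*(a) For convex $B$, $\ |\mathbf P(\Psi_M(S^\circ)\in B)-\mathbf EF_{B,M}(S)|\le Cn^{-2}$.*

*(b) Suppose that, up to a scale factor tending to one, the law of $\xi$ dominates a fixed positive multiple of the uniform law on a fixed bounded set of positive measure. Then (a) holds for all Borel $B$.*

*(c) For Borel $B$, $\ |\mathbf EF_{B,M}(S)-\mathbf EF_{B,I}(S)|\le C\alpha|M-I|+Cn^{-2}$.*

**Proof.** By (6.3), both $S^\circ$ and $S$ lie in the convex set
$$\mathcal K=\{|t|^2+|b|^2\le n/16,\ |w|\le\sqrt n/16\}$$
except with probability $Cn^{-2}$. On $\mathcal K$ we have $\chi(s)=1$, and $\Psi_M$ is $C$-Lipschitz. So we may replace $\mathbf EF_{B,M}(S)$ by $\mathbf P(\Psi_M(S)\in B)$.

(a) With probability $1-O(n^{-2})$, $|\Psi_M(S)-\Psi_M(S^\circ)|\le\delta=Cn^{-5/2}$. It suffices to bound the probability that $S\in\mathcal K$ and $\Psi_M(S)$ is within $\delta$ of $\partial B$.

For a smooth integrable $\mathsf p\ge0$ on $\mathbb R^q$,
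$$\int_{\operatorname{dist}(t,\partial B)\le\delta}\mathsf p\le2\delta\sum_j\int|\partial_j\mathsf p| . \tag{6.9}$$
Indeed, let $g$ be the signed distance to $\partial B$, truncated to $[-\delta,\delta]$. The signed distance is convex, so $g$ has variation at most $4\delta$ on each line. Also $\sum_j|\partial_jg|\ge1$ almost everywhere on the domain of integration. Finally, $2\sup\mathsf p\le\int|\partial_j\mathsf p|\,dt_j$ on almost every line in direction $j$. These three facts give (6.9).

Make the volume-preserving substitution $w'=w-t'Mt/\sqrt n$. For fixed $(b,w')$, the map $\Psi_M$ is a constant multiple of $t$, so (6.9) applies on each slice. By Lemma 2, the $t$-derivatives of the transformed density of $S$ have total $L^1$ norm at most
$$C\int\big(q+\sqrt q\,|t|/\sqrt n\big)\,d\bar Q\le Cq .$$
The probability in question is thus at most $Cq\delta\le Cn^{-2}$.

(b) Let $\xi_0$ be uniform on the given set. The map $x\mapsto(\sum x_j,\sum x_j^2)$ sends Lebesgue measure on $\mathbb R^3$ to a measure with bounded density, as cylindrical coordinates show. So the sum of three independent copies of $(\xi_0,\xi_0^2)$ has a bounded density with compact support. By the Plancherel and Riemann–Lebesgue theorems, the standardized $(\xi_0,\xi_0^2)$ is regular.

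The proof of Lemma 2 therefore applies with no added normal term. It gives $\mathcal L(S^\circ)=Q_0*N_\tau+Q_1$, with $\|Q_0\|\le C$ and $\|Q_1\|\le Cn^{-30}$. Hence $\|\mathcal L(S)-\mathcal L(S^\circ)\|\le C\eta\sqrt d+Cn^{-30}\le Cn^{-2}$.

(c) We have $\Psi_M(t,b,w)=\Psi_I(t,b,w-t'(M-I)t/\sqrt n)$. Apply this shift to the $w$-coordinate of each normal law in Lemma 2. Probabilities change by at most $Cn^{-1/2}\int|t'(M-I)t|\,d\bar Q$. By (6.6) with $k=2$, the integral is at most $C$ times the trace norm of $M-I$, and hence at most $C\sqrt q\,|M-I|$. ∎

**Lemma 7.** *Assume (B.1), (B.3) and (B.5). Let $e_i$ be the residuals $\hat\epsilon_i$, centered or not, rescaled so that $\sum e_i^2=n$.*

*(a) For non-random tensors $g_i$ and $k=2,3,4$,*
$$\Big|\sum g_i(e_i^k-\mu_k)\Big|=O_p\Big(\Big(\sum|g_i|^2\Big)^{1/2}\Big),\qquad\sum|g_i|e_i^8=O_p\Big(\sum|g_i|\Big).$$

*(b) With probability tending to one, $|n^{-1}\sum_i\exp\{\mathrm i(v_1e_i+v_2e_i^2)\}|\le1-c$ for all $1\le|v|\le n^4$.*

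**Proof.** On $\{\hat{\mathcal A}=\mathcal A\}$, the residual vector before rescaling is $\epsilon-z+\varrho$, where $z=\Pi\epsilon$. Without centering, $|\varrho|=o_p(1)$ by (B.5). Centering adds to $\varrho$ a constant vector with entries $O_p(n^{-1/2})$. Rosenthal's inequality gives $\|z_i\|_{L^8}\le C\sqrt{\ell_i}$.

(a) Normalize so that $\sum|g_i|^2=1$. Then $\sum|g_i|\ell_i\le1$. Write
$$(\epsilon_i-z_i)^k=\epsilon_i^k-k\epsilon_i^{k-1}z_i+\text{remainder},$$
where the remainder has $L^1$ norm at most $C\ell_i$. The sum $\sum g_i(\epsilon_i^k-\mu_k)$ has bounded second moment. Next,
$$\sum_ig_i\epsilon_i^{k-1}z_i=\sum_{i,j}g_i\Pi_{ij}(\epsilon_i^{k-1}-\mu_{k-1})\epsilon_j+\mu_{k-1}\sum_{i,j}g_i\Pi_{ij}\epsilon_j .$$
The diagonal of the first sum has expected norm at most $C\sum|g_i|\ell_i$. Its off-diagonal part has second moment at most $C\sum_{i,j}|g_i|^2\Pi_{ij}^2\le C$. The second sum has bounded second moment because $\|\Pi\|\le1$.

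Adding $\varrho$ changes the total by at most
$$C|\varrho|\Big(\sum|g_i|^2(|\epsilon_i-z_i|+|\varrho|)^{2k-2}\Big)^{1/2}=|\varrho|\,O_p(1). \tag{6.10}$$
The case $k=2$, $g_i=n^{-1/2}$ shows that the rescaling factor is $1+O_p(n^{-1/2})$. Since $|\sum g_i|\le\sqrt n$, rescaling preserves the bound. The second assertion follows from $\mathbf E(\epsilon_i-z_i)^8\le C$.

(b) We have $\mathbf E\sum z_i^4\le C\sum\ell_i^2\to0$. So, with probability tending to one, the unscaled residual vector is $\epsilon-\zeta$, where $\|\zeta\|_\infty\le\frac14$ and $\zeta$ lies in the span of $X_1$ and the constant vector.

Fix such a $\zeta$, and fix $v$ with $\frac14\le|v|\le4n^4$. The vector $(v_1-2\zeta_iv_2,v_2)$ has norm at least $\frac18$. Hence $\exp\{\mathrm iv_1(\epsilon_i-\zeta_i)+\mathrm iv_2(\epsilon_i-\zeta_i)^2\}$ has mean of modulus at most $1-3c$. By Hoeffding's inequality, the average over $i$ has modulus at most $1-2c$, except with probability $4e^{-c'n}$.

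When $\max|\epsilon_i|\le\sqrt n$, this average is $Cn^5$-Lipschitz in $(v,\zeta)$. A net of mesh $n^{-6}$ has $e^{O(p_0\log n)}=e^{o(n)}$ points. A union bound completes the proof. ∎

**Lemma 8.** *Let $T=\sum_j\tau_j\mathbf e_j^{\otimes3}$. There is a convex set $B$ such that, for all $0\preceq M\preceq2I$ and large $n$,*
$$\big|\mathbf E[1_B(\Theta_M(Z))\langle T,\mathcal H_3(Z)\rangle]\big|\ge c|T| .$$

**Proof.** Assume $|T|=1$, and put
$$W=\sum_j\tau_j(Z_j^3-3Z_j),\qquad U=\sum_j|\tau_j|\big(e^{\operatorname{sgn}(\tau_j)Z_j}-e^{1/2}\big).$$
Then $W=\langle T,\mathcal H_3(Z)\rangle$, $\mathbf EW=0$, $\mathbf EW^2=6$ and $\mathbf EU^4\le C$. Moreover,
$$e^{1/2}=\mathbf E[UW]=-\int_{\mathbb R}\mathbf E[1\{U\le u\}W]\,du .$$
The integrand is at most $Cu^{-2}$ in modulus, by the Cauchy–Schwarz and Markov inequalities. So its modulus exceeds an absolute constant for some $u$. The corresponding set $B=\{U\le u\}$ is convex.

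The map $\Theta_M$ moves $Z$ along its ray by $O_p(q^{3/2}/n)=o_p(1)$. Each ray meets $B$ in an interval. Also $|Z|$ is independent of the direction of $Z$ and has density bounded by an absolute constant. Hence $\mathbf P\{1_B(\Theta_M(Z))\ne1_B(Z)\}\to0$ uniformly, and the Cauchy–Schwarz inequality finishes the proof. ∎

### 6.3 Proofs of the results

**Reduction to admissible arrays.** Let $\xi$ be $\epsilon_1$ or $\omega_1$. Let $E$ be the union of $\{|\xi|>n^{1/4}\}$ and an independent event of probability $n^{-2}$. Then $n^{-2}\le\mathbf P(E)\le Cn^{-2}$.

On $E$, replace $\xi$ by $\mathbf E(\xi\mid E)$, which is $O(n^{1/4})$ by Hölder's inequality. Then rescale to unit variance. The result is centered and satisfies the conditions on $\xi$ in an admissible array. Its third and fourth moments have changed by $O(n^{-1})$. The pivots are scale invariant once the model is correctly selected, so this *truncation* changes their laws by $O(n^{-1})$.

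Choose $b_i$ so that the coordinates of $(a_i,b_i)_{i\le n}$ form an orthonormal basis of the column space of $X_1$. Then $|a_i|^2+|b_i|^2=\ell_i$. When all selected sets equal $\mathcal A$, the three pivots are as follows, before truncation.

| Pivot | $\mathsf a_i$ | $\mathsf b_i$ | $c_i$ | law of $\xi$ |
|---|---|---|---|---|
| $R_n=\Psi_I(S^\circ)$ | $a_i$ | $b_i$ | $n^{-1/2}$ | that of $\epsilon_1$ |
| $R_n^R=\Psi_I(S^\circ)$ | $a_i$ | $b_i$ | $n^{-1/2}$ | uniform on the centered $e_i$ |
| $R_n^P=\Psi_M(S^\circ)$ | $M^{-1/2}a_ie_i$ | $b_ie_i$ | $n^{-1/2}e_i^2$ | that of $\omega_1$ |

In the last row the $e_i$ are uncentered and $M=\sum a_ia_i'e_i^2$. Lemma 7 and (B.2) give
$$|M-I|=O_p(q/\sqrt n). \tag{6.11}$$
Lemma 7 also shows that the Gram matrix of the vectors $(a_i,b_i)e_i$ is $I+o_p(1)$, and it supplies the remaining moment and Cramér bounds. So, given $\varepsilon>0$, there are $K$ and $\delta_n$ for which all three arrays are admissible with probability at least $1-\varepsilon$ for large $n$. We work on this event, intersected with $\{\hat{\mathcal A}=\mathcal A\}$.

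**Proof of Theorem 5.2.** The first two arrays have the same coefficients. By Lemma 7, $\Delta_3$ and $\Delta_4$ are $O_p(n^{-1/2})$. Lemmas 5(a) and 6(a) give
$$\mathcal E_n^R\le\pi_n+\pi_n^*+O_p\big(n^{-1}+q/n+q^2/n^{3/2}\big).$$
Since $q\le\sqrt n$, the last term is $O_p(q/n)$. ∎

**Proof of Theorem 5.1.** Let $V^0$ be the first array and $V^1$ the third. Put $r_n=q^{3/2}/n=\sqrt n\alpha^3$. By Lemma 6 and (6.11), both parts of the theorem follow from
$$\sup_f|\mathbf EF(S^1)-\mathbf EF(S^0)|=O_p(r_n).$$
Apply Lemma 4 with $l=5$. The remainder is $n\alpha^5\le r_n$. We bound the blocks of $\dot\kappa_2,\dot\kappa_3,\dot\kappa_4$ by Lemma 3, labelling each block by the types of its indices.

*Fourth order.* The $tttt$ block has the form $\sum\mathsf a_i^0\otimes z_i^0+\sum\mathsf a_i^1\otimes z_i^1$, with $|z_i^0|+|z_i^1|\le C(|\mathsf a_i^0|+|\mathsf a_i^1|)^3$. By (6.1), its norm is $O(r_n)$.

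Every other block has a $b$- or $w$-index. By Lemma 3(b), (6.4) and Hölder's inequality, it contributes at most $C\alpha(n\alpha^4)^{3/4}\le Cr_n$.

*Third order, blocks other than $ttt$.* Here we bound the moments of the two arrays separately. Blocks with at least two indices of type $b$ or $w$ contribute at most
$$C\alpha^2\sum\mathbf E\big[|V_i|_*|\bar V_i|^2\big]\le C\alpha^2(n\alpha^2)^{1/2}=Cr_n .$$
The $ttw$ block contributes at most $C\alpha\sum|\mathsf a_i|^2c_i\le Cr_n$. By Lemma 3(c), the $ttb$ block contributes at most
$$C\alpha n^{-1/4}\sum|\mathsf a_i|^2|\mathsf b_i|\le Cr_nn^{-1/4}\sqrt{p_0}\le Cr_n .$$

*Third order, the $ttt$ block.* Let $T_0=\sum a_i^{\otimes3}$. Up to $O_p(n^{-1})$ from truncation, this block is
$$(M^{-1/2})^{\otimes3}\sum a_i^{\otimes3}(e_i^3-\mu_3)+\mu_3\big\{(M^{-1/2})^{\otimes3}T_0-T_0\big\}.$$
The first term is $O_p(r_n)$ by Lemma 7. For the second, put $\Gamma=\sum|a_i|^2a_ia_i'$. The matrix $M^{-1/2}-I$ is a bounded matrix times $M-I$. Telescoping and (6.1) therefore bound the norm of the second term by
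$$C\Big|\sum(M-I)a_i\otimes a_i\otimes a_i\Big|\le C\Big(\sum|a_i|^2|(M-I)a_i|^2\Big)^{1/2}=C|(M-I)\Gamma^{1/2}| .$$
Apply Lemma 7 with $g_i=a_ia_i'\Gamma^{1/2}$. By (6.1), $\sum|g_i|^2=|\Gamma|^2\le\sum|a_i|^6$. So the second term is also $O_p(r_n)$.

*Second order.* The $tt$ block is zero.

Since $\sum a_ib_i'=0$, the $tb$ block is $M^{-1/2}\sum a_ib_i'(e_i^2-1)$. By Lemma 7, its norm is $O_p((\sum|a_i|^2\ell_i)^{1/2})=O_p(\sqrt q\,n^{-1/4})$. By Lemma 3(c), it contributes $O_p(q/n)$.

Up to $O_p(n^{-1})$, the $tw$ block is
$$n^{-1/2}\Big\{M^{-1/2}\sum a_ie_i^3-\mu_3\sum a_i\Big\}.$$
Its norm is $O_p(q/\sqrt n)$, by Lemma 7, (6.11) and $|\sum a_i|\le\sqrt n$. By Lemma 3(b), it contributes $O_p(\alpha q/\sqrt n)=O_p(r_n)$.

The $bb$ block is $\sum b_ib_i'(e_i^2-1)$. Its norm and trace are $o_p(1)$ by Lemma 7. The $bw$ and $ww$ blocks have bounded norm, by (6.1) and $\sum c_i^2\le C$. By Lemma 3(b),(d), these three blocks contribute $O_p(\alpha^2)$.

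All these bounds are uniform in $\theta$ and $f$. Integrating over $\theta$ proves the theorem. ∎

**Proof of Proposition 5.1.** Consider data $X\beta^\circ+\zeta$, where $\beta^\circ$ has support $\mathcal A$ and $\min_{j\in\mathcal A}|\beta_j^\circ|\ge\beta_{\min}/2$. Suppose that:

- the initial estimator $\tilde\beta$ is within $\rho_n$ of $\beta^\circ$ in the sup norm;
- all coordinates of $X'\zeta$ and $C_{11}^{-1}X_1'\zeta$ are at most $K\sqrt{n\log n}$ in modulus.

Then $|\Pi\zeta|^2\le K^2p_0\log n$. Put
$$\varrho=\tfrac12\lambda_nX_1(X_1'X_1)^{-1}\big(\operatorname{sgn}(\beta_j^\circ)|\tilde\beta_j|^{-\gamma}\big)_{j\in\mathcal A}.$$
By (B.6)(ii), $|\varrho|=o(1)$.

Consider the vector supported on $\mathcal A$ that equals $\beta^\circ_{\mathcal A}+(X_1'X_1)^{-1}X_1'(\zeta-\varrho)$ there. It is within $C\sqrt{\log n/n}$ of $\beta^\circ$ in the sup norm. It therefore has the same signs as $\beta^\circ$ and satisfies the active KKT equations. For an inactive column $X_j$,
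$$|X_j'\{(I-\Pi)\zeta+\varrho\}|\le C\sqrt{np_0\log n}<\tfrac12\lambda_n\rho_n^{-\gamma}.$$
The inactive KKT inequalities are thus strict, and this vector is the unique Alasso solution.

Take first $(\beta^\circ,\zeta)=(\beta,\epsilon)$. For large $K$, the Fuk–Nagaev inequality shows that the second supposition fails with probability $o(pn^{1-r/2})$. This proves the bound on $\pi_n$. It also proves (B.5), since $\varrho=X(\bar\beta-\hat\beta)$.

Take next $(\beta^\circ,\zeta)=(\hat\beta,\epsilon^*)$. The $p+p_0$ sums involved have conditional variances at most $Cn(n^{-1}\sum\hat\epsilon_i^4)^{1/2}$. By Lemma 7, this is at most $C'n$ with probability tending to one. Since $\mathbf E|((I-\Pi)\epsilon)_i|^r\le C$, the conditional $r$th moments of all their summands add up to $O_p(np)$. The Fuk–Nagaev inequality now gives the bound on $\pi_n^*$. ∎

**Proof of Corollaries 5.1 and 5.2.** For least squares, $\tilde\beta-\beta=(X'X)^{-1}X'\epsilon$ and $\tilde\beta^*-\hat\beta=(X'X)^{-1}X'\epsilon^*$. Take $\rho_n$ to be a large multiple of $\sqrt{\log n/n}$. The Fuk–Nagaev argument just used gives $\tilde\pi_n=o(pn^{-3})$ and $\tilde\pi_n^*=o_p(pn^{-3})$. Both corollaries now follow from Proposition 5.1, Theorems 5.1 and 5.2, and $p_0=o(\sqrt n)$. ∎

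**Proof of Theorem 4.1.** Compare the perturbation array with the array that has the same coefficients and $-\omega$ in place of $\omega$. The second array generates $-R_n^P$. We have $\Delta_3=2+O(n^{-1})$ and $\Delta_4=0$. Since $\mu_3=0$, Lemma 7 gives $|\sum c_i\mathsf a_i|=O_p(\alpha)$.

In this design $M$ is diagonal, and so is $T=(M^{-1/2})^{\otimes3}\sum a_i^{\otimes3}e_i^3$. Lemmas 5(b), 6(a) and 8 yield a data-dependent convex set $B$ with
$$|\mathbf P_*(R_n^P\in B)-\mathbf P_*(R_n^P\in-B)|\ge c|T|-O_p(q/n+q^2/n^{3/2}).$$
The last term is $o_p(q^{3/2}/n)$, because $q\to\infty$. By symmetry of the errors, $|\mathbf P(R_n\in B)-\mathbf P(R_n\in-B)|\le2\pi_n$ for every $B$. It remains to show that $|T|\ge cq^{3/2}/n$ with probability tending to one.

By (6.10) and (6.11), it suffices to show this for
$$\sum_ia_i^{\otimes3}((I-\Pi)\epsilon)_i^3=\sum_j\tau_j\mathbf e_j^{\otimes3}.$$
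The $\tau_j$ are iid. Within group $j$, regard the $a_i$ as scalars and put $\zeta=\sum a_i\epsilon_i$. Since $m\sum a_i^4=\frac12$,
$$m\tau_j=m\sum a_i^3(\epsilon_i-a_i\zeta)^3=\sum\big(ma_i^3\epsilon_i^3-\tfrac32a_i\epsilon_i\big)+o_p(1).$$
The last sum is asymptotically normal. Its variance is at least that of its third Hermite component, which is $6m^2\sum a_i^6=11/6$. So $\mathbf P(m|\tau_j|\ge c)\ge\frac12$ for a small $c$.

As $q\to\infty$, at least $q/4$ of these events occur with probability tending to one. Then $(\sum\tau_j^2)^{1/2}\ge c\sqrt q/(2m)\ge c'q^{3/2}/n$. ∎

**Proof of Theorem 4.2.** We use Le Cam's two-point method. Under $\mathbf P_0$, let the errors be uniform on $[-\sqrt3,\sqrt3]$. Under $\mathbf P_1$, let their density relative to that law be $1+n^{-1/2}L(x/\sqrt3)$, where $L(u)=(5u^3-3u)/2$.

The two laws have the same first, second and fourth moments, and $\Delta_3$ is a positive constant times $n^{-1/2}$. Both satisfy (B.3). They are bounded, so no truncation is needed. In this design,
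$$\sum a_i=0,\qquad T=\sum a_i^{\otimes3}=(6m)^{-1/2}\sum_j\mathbf e_j^{\otimes3},\qquad|T|\asymp q/\sqrt n .$$
Lemmas 5(b), 6(a) and 8, with $\pi_n=o(n^{-2})$, give a convex set $B_n$ such that
$$|\mathbf P_1(R_n\in B_n)-\mathbf P_0(R_n\in B_n)|\ge3c\,q/n-O(q^2/n^{3/2})\ge2c\,q/n .$$

The $\chi^2$ divergence between the two laws of the data is $(1+1/(7n))^n-1\le e^{1/7}-1$. Hence $|\mathbf P_1(E)-\mathbf P_0(E)|\le\frac12(e^{1/7}-1)^{1/2}<\frac15$ for every event $E$.

The events $E_k=\{|\hat H-\mathbf P_k(R_n\in B_n)|<cq/n\}$ are disjoint. Thus $\mathbf P_0(E_0)+\mathbf P_1(E_1)\le\frac65$, and $\mathbf P_k(E_k)\le\frac35$ for some $k$. ∎

## 7 Conclusion

For the bias-corrected Alasso with $q$ contrasts, the worst-case error of the perturbation bootstrap is of exact order $q^{3/2}/n$, apart from selection errors. The residual bootstrap attains the optimal order $q/n$, because it pools all observations to estimate one error law. With identically distributed errors, it is second-order correct for the entire active vector, whereas the perturbation bootstrap can lose this property once $q$ is of order $n^{1/3}$.

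The results rely on consistent variable selection and on the studentization of Section 2. They do not cover the pivot without bias correction, or heteroscedastic errors.
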